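# Energy Limits of Over-the-Air Federated Edge Learning: A 3/2-Power Law and the Price of Unknown Gradient Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated edge learning (FEEL), one battery pays both for computing gradients and for transmitting them. The cost of a transmission depends on a norm that is known only after the computation has been paid for. We determine which batteries suffice for a given training loss, over all scheduling, coding and feedback strategies, when gradients have finite variance and no budget may ever be exceeded. A device is worth the number of gradients it can compute times its received amplitude, capped at the noise level. The worth of a weak device thus grows as the $3/2$ power of its battery. Training is possible essentially when the total worth reaches the centralized sample complexity. This holds up to logarithmic factors for convex losses, without smoothness and in any dimension, and up to constants for well-conditioned losses and large fleets. It is attained by a rule that never predicts a norm: large updates wait longer and are sent together. For $N$ identical devices, we also determine the factor by which ignorance of the norms increases the required battery. It peaks at order $N^{1/3}$.

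**Index Terms**—Federated edge learning, over-the-air computation, energy constraints, dynamic scheduling, minimax lower bounds.

## I. Introduction

In federated edge learning (FEEL), wireless devices train a model with the help of a parameter server (PS). Over-the-air computation lets them transmit simultaneously, so that the channel adds their updates [2]. For battery-powered devices, the basic design question is how much energy is needed to reach a given loss.

Sun, Zhou, Niu and Gündüz [1] posed this question with one total budget per device for computation and communication. They identified a causality problem: analog transmit energy is proportional to the squared gradient norm, which is unknown when a device is scheduled. Their scheduler predicts the norm and uses Lyapunov optimization. Its guarantee compares a surrogate for the loss with an offline schedule, and permits a budget violation that grows linearly with the number of rounds. Recent schemes let all devices compute first and then report norms over a control channel [3], [4], or optimize a convergence bound jointly with energy [5]. These works analyze particular algorithms and do not determine the smallest feasible batteries.

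Information-theoretic limits are known for over-the-air optimization [6], [7] and for estimation with sub-Gaussian scores [8]. They count channel uses under a constraint on expected power, and do not charge for computation. The causality problem does not arise there.

The closest mathematical results concern differential privacy. In private mean estimation with $m$ samples per person, the required number of people has a term proportional to $1/\sqrt m$, and heavy tails add a term proportional to $1/m$ [9]. Our two energy laws are analogous to these terms. Oracle lower bounds are known for nonsmooth optimization when each minibatch is released through a private mechanism [10]. Neither result covers the Gaussian multiple access channel (MAC) with feedback, or adaptive optimization in which a device chooses when to transmit.

The contributions are as follows.

1) We prove a converse for all protocols and arbitrary heterogeneous devices. Let device $n$ have budget $\bar E_n$, energy $e_n$ per gradient and channel gain $h_n$. For model dimension $s$ and noise variance $\sigma_0^2$, its worth is at most
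$$\Big\lfloor \frac{\bar E_n}{e_n}\Big\rfloor\,\min\Big\{1,\ \frac{h_n\sqrt{\bar E_n}}{\sigma_0\sqrt s}\Big\}$$
centralized gradients, up to a constant factor.

2) We give a rescheduling algorithm that attains this worth. Its guarantee concerns the actual loss, and the budgets hold on every sample path. The gap to the converse is polylogarithmic, even for nonsmooth losses.

3) We extend the characterization to non-i.i.d. data drawn from a population of devices. This addresses a question of [1] on how data diversity should enter scheduling.

4) We quantify the causality problem. Seeing the norms in advance changes the energy law and can save a factor of order $N^{1/3}$. In the worst case, no norm predictor recovers this factor.

Section II gives the model. Section III states the converse, and Section IV develops the algorithm. Section V treats the price of unknown norms, and Section VI concludes.

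## II. System Model and Problem Formulation

### A. System Overview

A PS and $N$ devices minimize an unknown convex loss $F$ over $\mathcal W=\{w\in\mathbb R^s:\|w\|\le R\}$. Let $w^*$ be a minimizer and $F^*=F(w^*)$. A fresh data sample yields a stochastic gradient $g(w)$ whose mean $\nabla F(w)$ is a subgradient of $F$. We work under **either** of the following assumptions, with known parameters.

**Assumption 1 (convex class).** $F$ is $\mu$-strongly convex, where $\mu=0$ is allowed, and $\mathbb E\|g(w)\|^2\le G^2$ on $\mathcal W$, with $G\ge4\mu R$.

**Assumption 2 (smooth class).** $F$ is $\mu$-strongly convex and $l$-smooth, with $\mu>0$ and $\nabla F(w^*)=0$. Moreover, $\mathbb E\|g(w)-\nabla F(w)\|^2\le G^2$ on $\mathcal W$.

The first class is empty unless $G\ge\mu R$, so its last condition costs only a constant. The second is the setting of [1], with a known bound on $\|w^*\|$.

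### B. Local Gradient Computation

Device $n$ may compute gradients at adaptively chosen points of $\mathcal W$. Each uses an independent sample and costs energy $e_n>0$. Other processing, waiting and reception are free.

### C. Gradient Aggregation Over-the-Air

In round $t$, device $n$ transmits a vector $X_{n,t}$, and the PS receives
$$Y_t=\sum_{n=1}^N h_nX_{n,t}+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma_0^2I).$$
The noise is independent across rounds. The gains $h_n>0$ are known, and fading is discussed in Section IV-E.

The downlink is error-free, so $X_{n,t}$ may be any function of the device's gradients, all past outputs, and shared or private randomness. The number of rounds and their lengths are arbitrary but finite. All uplink information, including any report of a norm, passes through this channel.

### D. Problem Formulation

A protocol respects the budgets if, on every sample path,
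$$e_n\cdot\#\{\text{gradients computed by device }n\}+\sum_t\|X_{n,t}\|^2\le\bar E_n,\qquad\forall n.\tag{1}$$
An accuracy $\varepsilon$ is *attainable* if some such protocol lets the PS output $\hat w\in\mathcal W$ with $\mathbb E F(\hat w)-F^*\le\varepsilon$ on every instance of the class. This is the minimax form of problem $\mathcal P1$ in [1], with no restriction on the protocol.

Define
$$r_0=\min\{R,\sqrt{\varepsilon/\mu}\},\qquad M=\Big(\frac{Gr_0}{\varepsilon}\Big)^2=\min\Big\{\frac{G^2R^2}{\varepsilon^2},\frac{G^2}{\mu\varepsilon}\Big\},\qquad J=\log_2\frac{MR}{r_0}.$$
Here $M$ is the classical centralized sample complexity. Put $\kappa=l/\mu$ under Assumption 2 and $\kappa=\sqrt M$ under Assumption 1, and let $\lambda=\log_2(2+\kappa)$.

Throughout, $M\ge2^{12}$. Under Assumption 2 we also require $\varepsilon\le\mu R^2/64$ and $M\ge\kappa^2J^2$. These conditions hold for all small $\varepsilon$. The letter $C$ denotes an absolute constant that may change between occurrences.

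Finally, let
$$c_n=\frac{s\sigma_0^2}{h_n^2},\qquad m_n=\Big\lfloor\frac{\bar E_n}{e_n}\Big\rfloor,\qquad a_n=\min\Big\{1,\sqrt{\frac{\bar E_n}{c_n}}\Big\},\qquad W(b)=\sum_{n=1}^N a_n\min\{m_n,b\}.$$
Thus $c_n$ is the energy of one model transmission at unit signal-to-noise ratio. We call $W(b)$ the *worth* of the fleet, with each device credited for at most $b$ gradients.

## III. A Converse for All Protocols

**Theorem 1.** If $\varepsilon$ is attainable, then $W(M)\ge2^{-12}M$.

*Proof.* See Appendix A.

The hard instance is a least-squares problem in which rare large samples determine the minimizer, as in lower bounds for private mean estimation [11]. Computing more raises the chance of meeting such a sample. The devices that meet one must then be heard above the noise, and they cannot borrow the energy that the others leave unused.

## IV. Norm-Dependent Rescheduling Algorithm

We first solve a local problem to moderate accuracy, and then apply the solution on shrinking balls.

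### A. The Local Problem

Given a center $x_0\in\mathcal W$, a radius $r$ and a tolerance $\gamma$, let
$$\mathcal D=\{w\in\mathcal W:\|w-x_0\|\le r\},\qquad z\in\arg\min_{\mathcal D}F,\qquad\mathcal K=\{w\in\mathcal D:F(w)\le F(z)+\gamma\}.$$
The goal is to find a point near the convex set $\mathcal K$. Suppose that $\|\nabla F\|\le H$ and $\mathbb E\|g\|^2\le\Gamma^2$ on $\mathcal D$, with $H\le\Gamma$. Put
$$\beta=H/\Gamma,\qquad\delta=\frac{\gamma}{2\Gamma r},\qquad\Lambda=\delta^{-2}.$$
We call $\Lambda$ the *load* and assume $\Lambda\ge1$.

We remove the constraint by a reduction in the style of [12]. Let $\Pi$ be the projection onto $\mathcal D$. Let $u(v)$ be the unit vector along $v-\Pi v$, with $u(v)=0$ on $\mathcal D$. Since $\langle u(v),\Pi v-z\rangle\ge0$ and $\|\nabla F(\Pi v)\|\le H$,
$$\langle\nabla F(\Pi v)+Hu(v),v-z\rangle\ge\langle\nabla F(\Pi v),\Pi v-z\rangle\ge F(\Pi v)-F(z).\tag{2}$$

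Within a local problem we measure lengths in units of $r$ and use the oracle $\tilde g(v)=(g(\Pi v)+Hu(v))/(2\Gamma)$. Then $\|x_0-z\|\le1$, and for all $v\in\mathbb R^s$,
$$\mathbb E\|\tilde g(v)\|^2\le1,\qquad\|\mathbb E\tilde g(v)\|\le\beta,\qquad\langle\mathbb E\tilde g(v),v-z\rangle\ge\delta\big(\mathbf 1\{\Pi v\notin\mathcal K\}-2^{-10}\big).\tag{3}$$
The slack $2^{-10}$ is needed only in Section V. A point $x$ is called *bad* if $\operatorname{dist}(\Pi x,\mathcal K)>1/16$.

### B. Norm-Triggered Local Computation

A device receives a point $x$ and an integer allowance $1\le m\le\Lambda$. Starting from $S_0=0$, it iterates
$$v_k=x-2^{-9}\delta S_k,\qquad S_{k+1}=S_k+\tilde g(v_k).\tag{4}$$
It stops at the first $\tau$ such that $\|S_\tau\|>32\sqrt m$ or $\tau=m$. Its *update* is $U=S_\tau/33$. Stopping at a level is familiar from sequential detection [13].

**Lemma 1.** The update satisfies
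$$\mathbb E\|U\|^2\le m,\qquad\|\mathbb EU\|\le\beta m,\qquad\mathbb E\langle U,x-z\rangle\ge\frac{\delta m}{33}\big(\mathbf 1\{x\text{ bad}\}-2^{-9}\big).\tag{5}$$

*Proof.* See Appendix B.

The second moment grows like $m$ rather than $m^2$, and stopping early loses no progress. The last gradient can still make $U$ arbitrarily large.

### C. Communication Rescheduling

Discarding every update that exceeds a moderate threshold, as in the back-off rule of [1], introduces bias. Scaling every round to accommodate the large updates amplifies the noise in every round. We instead let an update wait for a time of at most the order of its squared norm, so that large updates share a few low-gain rounds.

Let $b_0$ be the largest power of two not exceeding $\min\{\beta^{-2},\Lambda\}$. Let $K$ be the smallest power of two that is at least $2^{40}\Lambda\log_2(2+Hr/\gamma)$. Put
$$L=\log_2(2K/b_0),\qquad q=1+1/L,\qquad\eta=\frac1{16\sqrt{LK}}.$$

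*1) Teams.* Each participating device has a weight $\alpha_n\in(0,1]$ and an allowance $\hat m_n\in[1,\Lambda]$ that is a power of two. We require
$$\sum_n\alpha_n\hat m_n\ge5K.\tag{6}$$
By default, $\alpha_n=a_n$ and $\hat m_n$ is $\min\{m_n,\Lambda\}$ rounded down to a power of two. Then (6) holds whenever the participating devices have $W(\Lambda)\ge10K$.

For each power of two $b\ge b_0$, group the devices with $\hat m_n=b$ greedily into teams with $\sum\alpha_n\in[1,2)$. Scale the weights of each team down so that they sum to one. Group the devices with $\hat m_n<b_0$ into teams with $\sum\alpha_n\hat m_n\in[b_0,2b_0)$, and scale this sum down to $b_0$.

The *length* $\sum\alpha_n\hat m_n$ of each team is now a power of two in $[b_0,\Lambda]$. Leftover devices account for less than $3\Lambda$ in (6), so the total length is at least $(5K-3\Lambda)/2\ge K$.

Placed in order of decreasing length, an initial segment of the teams tiles $[0,K)$ by dyadic intervals. These intervals are the leaves of a binary tree with at most $L$ levels. For a node $B$, write $|B|$ for its length, $B'$ and $B''$ for its left and right children, and $n\in B$ if device $n$ belongs to a leaf under $B$. Thus $\sum_{n\in B}\alpha_n\hat m_n=|B|$. Put $\eta_B=\eta q^{2\,\mathrm{depth}(B)}$.

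*2) Schedule.*

> **Algorithm 1: Rescheduling for the local problem**
>
> Run VISIT(root, $x_0$) and output $\hat x=\sum_{\text{leaves }B}(|B|/K)\,\Pi x_B$.
>
> VISIT($B$, $x$):
> 1. Set $x_B=x$. If $B$ is a leaf, the PS broadcasts $x$, and each $n\in B$ computes $U_n$ by (4) with allowance $\hat m_n$.
> 2. If $B$ is internal, run VISIT($B'$, $x$) and then VISIT($B''$, $x-\eta_B\hat S_{B'}$).
> 3. Hold one round of $s$ channel uses. Each $n\in B$ that has not yet transmitted and has $\|U_n\|^2\le|B|$ sends $\alpha_n\sqrt{c_n/|B|}\,U_n$.
> 4. The PS multiplies the received vector by $\sqrt{|B|/s}/\sigma_0$ and obtains $D_B+Z_B$. Here $D_B=\sum\alpha_nU_n$ over the transmitting devices, and $Z_B$ is fresh noise with $\mathbb E\|Z_B\|^2=|B|$.
> 5. Set $\hat S_B=\hat S_{B'}+\hat S_{B''}+D_B+Z_B$, omitting the first two terms at a leaf.

Each device transmits at most once, with energy
$$\alpha_n^2c_n\|U_n\|^2/|B|\le\alpha_n^2c_n.\tag{7}$$
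With the default weights this is at most $\bar E_n$.

Binary trees are standard in private continual counting and optimization [14], [15], where an update enters every level. Here it enters at most one level, selected by its norm. The step sizes increase slightly with depth, which compensates for the delays without any use of smoothness.

**Lemma 2.** Suppose that (6) holds. Suppose also that, conditionally on the past, the updates in each leaf $B$ are independent and satisfy (5) with $x=x_B$ and $m=\hat m_n$. Then, in the original units,
$$\mathbb E\operatorname{dist}(\hat x,\mathcal K)\le r/8.$$

*Proof.* See Appendix C.

*3) The complete algorithm.* The outer loop uses shrinking balls and step sizes, in the spirit of [16], [17].

> **Algorithm 2: Training under total energy budgets**
>
> Start at $x=0$. A step $(r,\gamma,k)$ makes $k$ independent calls to Algorithm 1 with center $x$, and replaces $x$ by the average of their outputs.
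> 1. Stage I: for $j=\lceil\log_2(R/r_0)\rceil,\dots,1$, make a step with $r=2^jr_0$, $\gamma=\mu r^2/32$ and $k=\lceil128\ln(8^j\kappa)\rceil$.
> 2. Stage II: for $i=0,\dots,\lceil\log_4(3\kappa)\rceil-1$, make a step with $r=4^{-i}r_0$, $\gamma=2^{-i}\varepsilon$ and $k=\lceil128\ln(2\kappa)\rceil$.
> 3. Output $x$.
>
> Under Assumption 1, use $H=\Gamma=G$. Under Assumption 2, use $\Gamma^2=G^2+H^2$, with $H=2lr$ in Stage I and $H=3lr_0$ in Stage II.

### D. Performance Analysis

**Theorem 2.** There is an absolute constant $C$ such that the following hold.

(a) If $W(M/J^2)\ge C\lambda^2M$, then $\varepsilon$ is attainable with budgets $2\bar E_n$. Each device transmits at most once during the whole training. There are at most $2N$ rounds, and at most $C\lambda\kappa^2J^2$ under Assumption 2.

(b) If $W(M)\ge2^{-12}M$, then $\varepsilon$ is attainable with budgets $C\lambda^2J^2\bar E_n$.

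*Proof.* See Appendix D.

By Theorem 1 and part (b), Algorithm 2 matches every protocol on every fleet, given a polylogarithmic factor more energy.

Part (a) is sharper for large fleets. Suppose that $m_n\le M/J^2$ for all $n$, so that no device can do much of the task alone. For a bounded condition number, the two theorems then match up to constants, and the threshold is
$$\varepsilon\asymp\frac{G^2}{\mu\sum_nm_na_n}.$$
For general convex losses, the threshold is $GR/\sqrt{\sum_nm_na_n}$ up to one logarithmic factor. When $e_n\le\bar E_n\le c_n$,
$$m_na_n\asymp\frac{h_n\bar E_n^{3/2}}{e_n\sigma_0\sqrt s}.$$
In this range, doubling the computation replaces a fourfold increase in transmit energy.

### E. Non-I.I.D. Data and Fading

*1) Non-i.i.d. data.* Suppose that each device has a hidden type, drawn independently of the other devices. Given its type, its samples are i.i.d. with mean gradient $\nabla F_n(w)$, where
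$$\mathbb E\nabla F_n(w)=\nabla F(w),\qquad\mathbb E\|\nabla F_n(w)-\nabla F(w)\|^2\le\zeta_n^2\le G^2.$$
The objective is the population loss $F$. Assumption 2 is in force, and all expectations include the types. Let $\widetilde W$ be $W$ with $m_n$ replaced by
$$\tilde m_n=\min\{m_n,\lfloor G^2/\zeta_n^2\rfloor\}.$$

**Theorem 3.** If $\varepsilon$ is attainable in this model, then $\widetilde W(M)\ge2^{-13}M$. Conversely, if $\widetilde W(M/(\kappa J)^2)\ge C\lambda^2M$, then $\varepsilon$ is attainable with budgets $2\bar E_n$.

*Proof.* See Appendix E.

Data diversity therefore enters as a cap of $G^2/\zeta_n^2$ on the useful computation of a device.

*2) Fading.* The proof of Theorem 1 applies unchanged to time-varying gains with $|h_{n,t}|\le h_n$, even if they are known in advance.

Theorem 2(a) also holds when the gains are independent across devices and rounds, are observed at transmission, and satisfy $\Pr(|h_{n,t}|\ge h_n)\ge1/2$. A device inverts its channel on an event of probability exactly $1/2$ on which $|h_{n,t}|\ge h_n$, and is otherwise silent. This multiplies $U_n$ by an independent Bernoulli variable. It preserves the first two bounds in (5) and halves the third, so it suffices to enlarge $K$ by a constant factor. The characterization therefore extends to such fading whenever the ratio of peak to median gain is bounded.

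## V. The Price of Unknown Gradient Norms

The offline benchmark of [1] knows gradient norms without paying for them. We formalize this information for single samples. A device with *foresight* may draw any finite number of samples at a point $w$ and see their gradient norms for free. It pays $e_n$ only for each gradient vector that it then chooses to compute. Constraint (1) is unchanged.

Consider identical devices with parameters $e$ and $c$, and put
$$E_0=eM/N,\qquad\omega=c/E_0.$$
Thus $E_0$ is a device's share of the centralized computation energy. Let $E_{\rm causal}$ and $E_{\rm fore}$ be the infimal common budgets that attain $\varepsilon$ without and with foresight.

**Theorem 4.** Consider i.i.d. data under Assumption 2, with $s\ge2$, $G\ge4\mu R$ and $N\le M$. There is a constant $C_0$, depending only on $\kappa$, such that if $1+\omega\le N^3/(C_0J^8)$, then
$$E_{\rm causal}\asymp E_0\big(1+\omega^{1/3}\big),\qquad E_{\rm fore}\asymp E_0\big(1+\sqrt{\omega/N}\big).$$
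The implied constants depend only on $\kappa$.

*Proof.* See Appendix F.

Within the range of the theorem, the ratio has three regimes.

| Relative cost of a transmission | Order of $E_{\rm causal}/E_{\rm fore}$ |
|---|---|
| $\omega\le1$ | $1$ |
| $1\le\omega\le N$ | $\omega^{1/3}$ |
| $\omega\ge N$ | $N^{1/2}\omega^{-1/6}$ |

The ratio peaks at order $N^{1/3}$ when $\omega=N$. This point lies in the range of the theorem, for example, when $M=N^2$ and $N$ is large.

A scheduler that predicts norms from past gradients or pilot minibatches is a causal protocol, so it cannot close the gap in the worst case. The gap is due to rare large gradients. If the gradient noise is bounded by $G$ almost surely, the scheme of Appendix F attains the foresight law without foresight.

## VI. Conclusions

We have characterized the batteries needed for over-the-air convex learning when computation and communication share a hard budget. The answer is a sum over devices, and it is attained by postponing large updates. Ignorance of the norms costs only a constant factor when a device can afford one transmission at unit signal-to-noise ratio, and it can otherwise cost a factor of order $N^{1/3}$.

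The constants are large and have not been optimized. We do not know whether the logarithmic factors in Theorem 2 are necessary. The optimal trade-off with training delay and the case of arbitrary channel sequences are not settled here.

## Appendix A: Proof of Theorem 1

Put $r=\min\{R,4\sqrt{\varepsilon/\mu}\}$, $\nu=16\varepsilon/r^2\ge\mu$ and $p=4\nu^2r^2/G^2$. Since $r\ge r_0$, we have $p\le2^{10}/M<1$. Draw $\theta$ uniformly from $\{\pm r/\sqrt s\}^s$, and let
$$F(w)=\frac\nu2\|w-\theta\|^2,\qquad g(w)=\nu\Big(w-\frac{\xi\theta}{p}\Big),\qquad\xi\sim\mathrm{Bernoulli}(p).$$
The oracle is unbiased, with variance at most $\nu^2r^2/p=G^2/4$.

Under Assumption 2, $\nu=\mu$, so the instance belongs to the class. Under Assumption 1, either $\nu=\mu$ or $\nu R=16\varepsilon/R\le16G/\sqrt M$. In both cases $\nu R\le G/4$, and hence $\mathbb E\|g\|^2\le G^2$.

Draw the first $m_n$ indicators $\xi$ of each device in advance. Let $\Omega$ consist of these indicators and all randomness of the protocol. It is independent of $\theta$. Let $\mathcal S$ be the set of devices with at least one nonzero indicator.

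Fix $\Omega$, and let $Y$ be the sequence of channel outputs. The input of a device outside $\mathcal S$ is a function of past outputs. We bound the information in each round by the divergence from a Gaussian centered at the received sum of those inputs. The chain rule, the triangle inequality and (1) give
$$I(\theta;Y)\le\frac1{2\sigma_0^2}\,\mathbb E\sum_t\Big\|\sum_{n\in\mathcal S}h_nX_{n,t}\Big\|^2\le\frac s2\Big(\sum_{n\in\mathcal S}\sqrt{\bar E_n/c_n}\Big)^2.\tag{8}$$

Suppose that $\sum_{n\in\mathcal S}a_n\le1/2$. Then (8) is at most $s/8$. The coordinates of $\theta$ are independent, so $\sum_jI(\theta_j;Y)\le s/8$.

Let $d_j$ be the total variation distance between the laws of $Y$ under the two signs of $\theta_j$. Pinsker's inequality gives $d_j^2\le2I(\theta_j;Y)$, so the average of the $d_j$ is at most $1/2$. Any estimator therefore makes at least $s/4$ sign errors in expectation. Its conditional excess loss is at least $\nu r^2/8=2\varepsilon$.

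Attainability thus forces $\Pr(\sum_{n\in\mathcal S}a_n>1/2)\ge1/2$. Consequently,
$$\frac14\le\sum_na_n\Pr(n\in\mathcal S)\le\sum_na_n\min\{1,pm_n\}\le\frac{2^{10}W(M)}M.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

Write $g_k=\tilde g(v_k)$. The event $\{k<\tau\}$ is determined before $g_k$ is drawn. Hence (3) gives $\mathbb E\sum_{k<\tau}\|g_k\|^2\le m$ and $\|\mathbb ES_\tau\|\le\beta m$.

Also, $\|S_\tau\|\le32\sqrt m+\|g_{\tau-1}\|$ and $\mathbb E\|g_{\tau-1}\|^2\le m$. Thus $\mathbb E\|S_\tau\|^2\le33^2m$. This proves the first two bounds.

Expanding $\|S_\tau\|^2$ gives
$$\langle S_\tau,x-z\rangle=\sum_{k<\tau}\langle g_k,v_k-z\rangle+2^{-10}\delta\Big(\|S_\tau\|^2-\sum_{k<\tau}\|g_k\|^2\Big).$$
For $k<\tau$ we have $\|v_k-x\|\le\delta\sqrt m/16\le1/16$. Projection is nonexpansive, so if $x$ is bad, then $\Pi v_k\notin\mathcal K$ for all $k<\tau$. By (3),
$$\mathbb E\langle S_\tau,x-z\rangle\ge\delta\,\mathbb E\big[\tau\mathbf 1\{x\text{ bad}\}+2^{-10}\|S_\tau\|^2\big]-2^{-9}\delta m.$$
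Either $\tau=m$ or $\|S_\tau\|^2>2^{10}m$. The bracket is therefore at least $m\mathbf 1\{x\text{ bad}\}$. $\blacksquare$

## Appendix C: Proof of Lemma 2

Let $\mathcal F_B$ contain everything generated before the visit to $B$ starts. Write $\mathcal F_n=\mathcal F_B$ when $B$ is the leaf of device $n$. Define the full and pending sums
$$T_B=\sum_{n\in B}\alpha_nU_n,\qquad V_B=\sum_{n\in B}\alpha_nU_n\mathbf 1\{\|U_n\|^2>|B|\}.$$
Put $\bar V_B=\mathbb E[V_B\mid\mathcal F_B]$ and $y_B=\mathbb E\|\hat S_B\|^2$. The vector $\hat S_B+V_B-T_B$ is the sum of the channel noises in the subtree of $B$. Hence
$$\mathbb E[T_B\mid\mathcal F_B]=\mathbb E[\hat S_B\mid\mathcal F_B]+\bar V_B.\tag{9}$$

*Step 1: Tail mass over all levels.* Let
$$\psi_B=\sum_{n\in B}\alpha_n\,\mathbb E\big[\|U_n\|\mathbf 1\{\|U_n\|^2>|B|/2\}\mid\mathcal F_n\big].$$
The first bound in (5) gives $\psi_B\le\sqrt{2|B|}$ almost surely, so $\psi_B^2\le\sqrt{2|B|}\,\psi_B$.

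For a fixed device, the sum of $\sqrt{2|B|}$ over nodes $B\ni n$ with $|B|<2\|U_n\|^2$ is geometric. It is at most $2\|U_n\|/(1-2^{-1/2})\le7\|U_n\|$. Therefore
$$\sum_B\mathbb E\psi_B^2\le7\sum_n\alpha_n\mathbb E\|U_n\|^2\le7K.$$
Since $\|\bar V_B\|\le\mathbb E[\psi_B\mid\mathcal F_B]$,
$$\|\bar V_B\|\le\sqrt{2|B|},\qquad\sum_B\mathbb E\|\bar V_B\|^2\le7K.\tag{10}$$

At an internal node, $D_B=\sum_{n\in B}\alpha_nU_n\mathbf 1\{|B|/2<\|U_n\|^2\le|B|\}$. The sum of the conditional means of its terms, given their respective $\mathcal F_n$, has norm at most $\psi_B$. The centered terms are orthogonal in $L^2$. Each update is sent at most once, and $\alpha_n^2\le\alpha_n$. Thus
$$\sum_{B\text{ internal}}\mathbb E\|D_B\|^2\le2\sum_B\mathbb E\psi_B^2+2\sum_n\alpha_n^2\mathbb E\|U_n\|^2\le16K.\tag{11}$$

*Step 2: Leaves.* At a leaf, $\|\mathbb E[T_B\mid\mathcal F_B]\|\le\sqrt{|B|}$. For a team of the first kind, this follows from $\sum\alpha_n=1$ and $\hat m_n=|B|$. For a team of the second kind, it follows from $\beta|B|=\beta b_0\le\sqrt{b_0}$.

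By (10), $D_B=T_B-V_B$ has a conditional mean of norm at most $(1+\sqrt2)\sqrt{|B|}$. Its conditional variance is at most $|B|$. Adding the channel noise gives
$$y_B\le8|B|\qquad\text{for every leaf }B.\tag{12}$$

*Step 3: Internal nodes.* Young's inequality and the independence of $Z_B$ give
$$y_B\le q\,\mathbb E\|\hat S_{B'}+\hat S_{B''}\|^2+(1+L)\mathbb E\|D_B\|^2+|B|.$$
Since $(1+L)/q=L$, this implies
$$-2\mathbb E\langle\hat S_{B'},\hat S_{B''}\rangle\le y_{B'}+y_{B''}-y_B/q+L\,\mathbb E\|D_B\|^2+|B|.$$
Also, $-2\mathbb E\langle\hat S_{B'},\bar V_{B''}\rangle\le y_{B'}/L+L\,\mathbb E\|\bar V_{B''}\|^2$. The vector $\hat S_{B'}$ is $\mathcal F_{B''}$-measurable, so (9) yields
$$-2\mathbb E\langle\hat S_{B'},T_{B''}\rangle\le q(y_{B'}+y_{B''})-\frac{y_B}q+|B|+L\,\mathbb E\big(\|D_B\|^2+\|\bar V_{B''}\|^2\big).\tag{13}$$

*Step 4: Telescoping.* Let $\mathcal R=\mathbb E\sum_{\text{leaves}}\langle T_B,x_B-z\rangle$. The definition of the points $x_B$ gives
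$$\mathcal R=\mathbb E\langle T_{\rm root},x_0-z\rangle-\sum_{B\text{ internal}}\eta_B\,\mathbb E\langle\hat S_{B'},T_{B''}\rangle.$$
By (9), (10) and $\|x_0-z\|\le1$,
$$2\mathbb E\langle T_{\rm root},x_0-z\rangle\le\eta y_{\rm root}/q+q/\eta+3\sqrt K.$$

Multiply (13) by $\eta_B$ and sum over the internal nodes. For a child $A$ of $B$ we have $q\eta_B=\eta_A/q$. Hence the terms $y_A$ cancel at all internal nodes below the root. The root is internal because $K>\Lambda$, and its term cancels against the preceding display.

Moreover, $q\eta_B\le\eta q^{2L}\le8\eta$ and $\sum_B|B|\le LK$. Using (10)–(12),
$$2\mathcal R\le\frac2\eta+3\sqrt K+8\eta\,(8K+LK+23LK)\le51\sqrt{LK}.$$

*Step 5: The output.* Let $\varphi=\sum_{\text{leaves}}(|B|/K)\Pr(x_B\text{ bad})$. The third bound in (5) gives $\mathcal R\ge\delta K(\varphi-2^{-9})/33$. Therefore
$$\varphi\le2^{-9}+858\sqrt{L\Lambda/K}.$$
Put $\lambda_0=\log_2(2+Hr/\gamma)\ge1$. We have
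$$\Lambda/b_0\le2\max\{1,(2Hr/\gamma)^2\},\tag{14}$$
so $L\le45+3\lambda_0\le48\lambda_0$. Thus $L\Lambda/K\le2^{-30}$ and $\varphi\le1/32$.

The distance to $\mathcal K$ is a convex function, and it is at most $2$ on $\mathcal D$. Hence $\mathbb E\operatorname{dist}(\hat x,\mathcal K)\le1/16+2\varphi\le1/8$. $\blacksquare$

## Appendix D: Proof of Theorem 2

We show that Algorithm 2 has expected excess loss at most $14\varepsilon$. Running it with $\varepsilon/14$ changes $M$, $J$ and $\lambda$ by bounded factors, and so affects only the constants.

*Accuracy.* A step *succeeds* if its new center is within $r/4$ of $\mathcal K$. Suppose that its bounds $H$ and $\Gamma$ are valid. By Lemma 2, convexity of the distance, and Hoeffding's inequality on $[0,2r]$, it fails with conditional probability at most $\exp(-k/128)$. In every case the center moves by at most $r$.

Until the first failure, Stage I maintains $\|x-w^*\|\le r$. Indeed, this invariant makes $H$ and $\Gamma$ valid and gives $z=w^*$. Strong convexity puts $\mathcal K$ within $r/4$ of $w^*$, so a success halves the radius.

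If the first failure occurs at step $j$, the final point is within $3r$ of $w^*$, because the remaining radii sum to at most $2r$. Its excess loss is at most $3Gr$ under Assumption 1 and $9lr^2/2$ under Assumption 2. Both are at most $5\kappa4^j\varepsilon$. This failure has probability at most $8^{-j}/\kappa$, so Stage I failures contribute at most $5\varepsilon$.

Otherwise, Stage II starts within $r_0$ of $w^*$. All its balls lie within $3r_0$ of $w^*$, where $H$ and $\Gamma$ are valid. Note that $\kappa\varepsilon\le Hr_0\le3\kappa\varepsilon$.

After a successful step, the next ball meets $\mathcal K$. So, up to and including the first failing step, the current ball contains a point of excess loss at most $\sum_i2^{-i}\varepsilon\le2\varepsilon$. If no step fails, the output is within $r_0/(3\kappa)$ of such a point, and its excess loss is at most $3\varepsilon$.

If the first failure is at step $i$, the excess loss is at most $2\varepsilon+3Hr\le2\varepsilon+9\kappa4^{-i}\varepsilon$. This has probability at most $1/(2\kappa)$, so the extra terms contribute at most $6\varepsilon$. The total is at most $14\varepsilon$.

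*Loads.* Every call has $Hr/\gamma\le64\kappa$, so $K\le C\lambda\Lambda$.

In Stage I, $\Lambda=2^{12}4^{-j}M$ under Assumption 1, and $\Lambda=2^{12}(4^{-j}M+4\kappa^2)$ under Assumption 2. The former equals $2^{12}G^2/(\mu r)^2$, which is at least $1$ because $r<2R$. In Stage II, $1\le4\kappa^24^{-i}\le\Lambda\le C4^{-i}M$.

Let $Q$ be the number of calls. We have $\lambda\le J$, and $\kappa^2J^2\le M$ under Assumption 2. Summing over the steps gives
$$Q\le CJ^2,\qquad\sum_{\text{calls}}\Lambda\le C\lambda M.\tag{15}$$

*Part (a).* Put $b=M/J^2$. Every set of devices satisfies $W(\Lambda)\ge\min\{1,\Lambda/b\}W(b)$. A set can therefore serve a call if its worth $W(b)$ is at least $C\lambda\max\{\Lambda,b\}$.

Assign disjoint sets to the calls greedily, before training. Each assignment overshoots its requirement by at most $b$. By (15), the total worth used is at most $C\lambda(\sum\Lambda+Qb)\le C\lambda^2M$.

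Each device spends at most $\bar E_n$ on computation and, by (7), at most $\bar E_n$ on transmission. This holds whether or not the steps succeed. There is one round per tree node, hence at most $2N$ rounds. By (14), each call also has at most $2K/b_0\le C\lambda\kappa^2$ rounds.

*Part (b).* Every load is at most $CM$, so $W(M)\ge2^{-12}M$ implies $W(\Lambda)\ge\Lambda/C$. Thus $k=\lceil C\lambda\rceil$ copies of the fleet can serve any call.

Each device simulates its $k$ copies with fresh samples and transmits the sum of their signals. This costs at most $(k+k^2)\bar E_n$ per call. Summing over $Q\le CJ^2$ calls proves the claim. $\blacksquare$

## Appendix E: Proof of Theorem 3

*Converse.* Modify Appendix A as follows. Device $n$ is *special* with probability $p_n=\min\{1,pG^2/\zeta_n^2\}\ge p$. A special device has $\xi\sim\mathrm{Bernoulli}(p/p_n)$, and any other device has $\xi=0$.

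The unconditional law of a gradient is unchanged. The variance across types is $\nu^2r^2(1-p_n)/p_n\le\zeta_n^2$. Moreover,
$$\Pr(n\in\mathcal S)\le\min\{p_n,pm_n\}\le\min\{1,2p\tilde m_n\}.$$
The rest of Appendix A gives $\widetilde W(M)\ge2^{-13}M$.

*Achievability.* Use each device in only one call, so that its type is independent of the past. Let its allowance $m$ be $\min\{\tilde m_n,b_0\}$ rounded down to a power of two. Replace (4) by a plain minibatch: $33U$ is the sum of $m$ evaluations of $\tilde g(x)$.

The last two bounds in (5) follow directly from (3). The first follows from
$$\mathbb E\|33U\|^2\le\beta^2m^2+\frac{m^2\zeta_n^2+mG^2}{4\Gamma^2}\le2m.$$
Thus Lemma 2 applies to any set of devices with $\widetilde W(b_0)\ge10K$.

Put $b=M/(\kappa J)^2$. By (14), $\Lambda/b_0\le C\kappa^2$. A set with $\widetilde W(b)\ge C\lambda(\Lambda+\kappa^2b)$ can therefore serve a call. By (15), greedy assignment uses total worth at most $C\lambda^2M$. $\blacksquare$

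## Appendix F: Proof of Theorem 4

In this appendix, constants may depend on $\kappa$. For a common budget $\bar E$, write $m=\lfloor\bar E/e\rfloor$ and $P=\bar E/c$. If $\bar E\ge E_0$, then $m\ge\bar E/(2e)$, because $M\ge N$.

*1) Causal protocols.* Theorem 1 gives $\bar E\min\{1,\sqrt{\bar E/c}\}\ge2^{-12}E_0$. Hence $\bar E\ge E_0(1+\omega^{1/3})/C$.

Conversely, take $\bar E=AE_0(1+\omega^{1/3})$ with $A$ a large constant. For large $C_0$, the condition on $\omega$ gives $m\le M/J^2$. Also $\sqrt P\ge\omega^{-1/3}$. Therefore $W(M/J^2)\ge AM/2$, and Theorem 2(a) applies.

*2) Achievability with foresight.* We use importance sampling by norms [18]. To answer a query at $w$, draw $k$ samples, and let $\bar\rho$ be the average of their gradient norms. Select one sample with probability proportional to its norm, compute its gradient $g$, and return $\min\{\bar\rho,\Gamma\}\,g/\|g\|$. Return zero if all norms vanish.

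This costs one gradient and has norm at most $\Gamma$. Without the truncation it would be unbiased. Since $\mathbb E\bar\rho\le\Gamma$, its bias is at most $\mathbb E(\bar\rho-\Gamma)_+\le\Gamma/\sqrt k$.

Choose $k$ so that the bias is at most $\min\{H,2^{-11}\gamma/r\}$, and run the call with $2H$ and $2\Gamma$ in place of $H$ and $\Gamma$. Inequality (2) then holds with an error of at most $2^{-10}\gamma$. Thus (3) holds, and in addition $\|\tilde g\|\le1$ always.

It follows that $\|U_n\|^2\le\hat m_n$, so every device transmits at its own leaf. By (7), its transmit energy is at most $\alpha_n^2c\,\hat m_n/b_0$. We may therefore take
$$\alpha_n=\min\{1,\sqrt{Pb_0/\hat m_n}\}.$$
Since $b_0\ge\Lambda/C$ and $K\le C\Lambda$, condition (6) is met with at most
$$C\Big(1+\frac\Lambda m+\frac{1+\sqrt{\Lambda/m}}{\sqrt P}\Big)$$
devices. The loads in Appendix D satisfy (15) and $\sum\sqrt\Lambda\le C(\sqrt M+J^2)$. Disjoint sets for all the calls thus need at most
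$$C\Big(J^2+\frac Mm+\frac{J^2}{\sqrt P}+\sqrt{\frac M{mP}}\Big)\tag{16}$$
devices.

Take $\bar E=AE_0(1+\sqrt{\omega/N})$. Then $M/m\le2N/A$, $P\ge A/\sqrt{\omega N}$ and $mP\ge A^2M/(2N^2)$. The condition on $\omega$ gives $J^2\le N/C_0^{1/3}$ and $J^2/\sqrt P\le N/\sqrt A$. For large $A$ and $C_0$, (16) is at most $N$. Hence the budget $2\bar E$ suffices.

*3) Converse with foresight.* We construct an oracle whose norm is constant. Put $d=s-1$, $\rho=G/(4\sqrt d)$ and $t_0=\min\{1/2,4\mu R/G\}$. For $t\in[-t_0,t_0]^d$, let
$$\theta=(\rho/\mu)(t,0)\in\mathcal W,\qquad F(w)=\frac\mu2\|w-\theta\|^2.$$

A sample $\xi\in\{\pm1\}^d$ has independent coordinates and mean $t$. The first $d$ coordinates of the gradient are $g'=\mu w_{1:d}-\rho\xi$, so $\|g'\|\le G/2$. The last coordinate is $\pm\sqrt{G^2-\|g'\|^2}$, with the sign randomized so that its mean is $\mu w_s$.

This oracle is unbiased and always has norm $G$. Foresight therefore reveals nothing. We may give device $n$ its $m$ samples, denoted by $\xi^{(n)}$, in advance.

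Let $O=(Y,\Omega)$, where $\Omega$ contains the randomness of the protocol and the uniform variables used to draw the signs. Fix $t$. Given $\Omega$ and the samples of all other devices, their inputs are functions of past outputs. As in (8),
$$I(\xi^{(n)};O)\le I\big(\xi^{(n)};Y\mid\Omega,(\xi^{(j)})_{j\ne n}\big)\le sP/2.$$

We convert this into a bound on Fisher information by the method of Barnes and Özgür [19]. Let $\Xi_n$ be the score of $\xi^{(n)}$ with respect to $t$. Each coordinate of a single-sample score has mean zero and lies in an interval of length at most $8/3$. Hoeffding's lemma gives $\mathbb E\exp\langle u,\Xi_n\rangle\le\exp(m\|u\|^2)$ for all $u$.

The variational formula for relative entropy, applied to the conditional law of $\xi^{(n)}$ given $O$ and optimized over $u$, yields
$$\mathbb E\big\|\mathbb E[\Xi_n\mid O]\big\|^2\le4m\,I(\xi^{(n)};O)\le2msP.$$

The law of $O$ is a finite mixture whose weights are positive and smooth in $t$, and its score is $\sum_n\mathbb E[\Xi_n\mid O]$. By the triangle inequality in $L^2$, the trace of its Fisher information $\mathcal I(t)$ is at most $2N^2msP$. It is also at most $4dNm/3$, which bounds the trace for the raw samples. Since $s\le2d$,
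$$\operatorname{tr}\mathcal I(t)\le4dN_*,\qquad N_*=Nm\min\{1,NP\}.$$

The van Trees inequality [20], with the product cosine-squared prior on $[-t_0,t_0]^d$, states that every estimator satisfies
$$\mathbb E\|\hat t-t\|^2\ge\frac{d^2}{\sup_t\operatorname{tr}\mathcal I(t)+d\pi^2/t_0^2}.$$
With $\hat t=\mu\hat w_{1:d}/\rho$, the excess loss is at least $G^2\|\hat t-t\|^2/(32\mu d)$. Attainability therefore implies $4N_*+\pi^2/t_0^2\ge M/32$.

The conditions $M\ge2^{12}$ and $\varepsilon\le\mu R^2/64$ give $\pi^2/t_0^2\le M/64$. Thus $N_*\ge M/256$, which implies both $\bar E\ge E_0/256$ and $\bar E\ge E_0\sqrt{\omega/N}/16$. $\blacksquare$

## References

[1] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," arXiv:2106.00490, 2021.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," arXiv:1901.00844, 2019.

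[3] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[4] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[5] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718, 2026.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[7] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[8] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[9] S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, and J. Ullman, "Private mean estimation with person-level differential privacy," arXiv:2405.20405, 2024.

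[10] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

[11] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," arXiv:1412.4451, 2014.

[12] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *Proc. COLT*, 2018.

[13] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, 2011.

[14] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[15] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, "Practical and private (deep) learning without sampling or shuffling," in *Proc. ICML*, 2021.

[16] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *J. Mach. Learn. Res.*, 2014.

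[17] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *Proc. STOC*, 2020.

[18] P. Zhao and T. Zhang, "Stochastic optimization with importance sampling for regularized loss minimization," in *Proc. ICML*, 2015.

[19] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *Proc. IEEE ISIT*, 2021.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
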